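\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\MRA}{\mathsf{MRA}}
\newcommand{\mass}{\mathsf{m}}
\newcommand{\dF}{d_{\mathrm F}}
\newcommand{\cp}[2]{\langle #1\rangle_{#2}}
\DeclareMathOperator{\dist}{dist}

\title{Sharp Error Bounds for the Hamilton-Jacobi Cascade of\\ Multiple Reach-Avoid Tasks with Static Bounded Regions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how conservative the cascade of Hamilton-Jacobi reach-avoid problems is for \emph{multiple reach-avoid} (MRA) tasks under disturbance. The cascade is known to reject some feasible initial states, and we quantify this error. We consider tasks with $N$ stages whose regions are static, compact and of diameter at most $\rho$ in an output space. We prove that the cascade accepts every feasible state once the regions are inflated by $\rho\sqrt{2N}$, for any bounded Lipschitz dynamics. This bound is asymptotically optimal up to a factor of two, and for scalar outputs the worst-case inflation is $\rho\sqrt{N/2}+O(\rho)$. We also show that polynomially many equations suffice to remove the square root. For the same class of tasks, we construct an acyclic network of $O(N^4\log^2N)$ ordinary reach-avoid problems on the original state space. It accepts every feasible state, and every state it accepts is feasible after an inflation by $O(\rho\log^5N)$.
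\end{abstract}

\section{Introduction}

\subsection{Motivations}

Hamilton-Jacobi reachability (HJR) decides whether a nonlinear system can reach a target safely in spite of a disturbance \cite{mitchell,fisac}. Many missions consist of a long series of such steps. For instance, a vehicle may have to follow a route through many small cells in a given order. Chen, Li and Yin \cite{chen} formalized these missions as multiple reach-avoid (MRA) tasks. They solve one reach-avoid problem per stage, working backwards and using each value function as a moving target for the preceding stage. We call this procedure the \emph{cascade}. It needs only $N$ equations for $N$ stages and does not enlarge the state space.

Theorem~1 of \cite{chen} states that the cascade computes the feasible set exactly. Hirsch, Sharpless and Herbert \cite{hirsch} showed that this can fail under disturbance. The underlying reason is that the task allows the arrival times to be selected after the whole trajectory is known, whereas the cascade must declare each arrival when it happens.

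A counterexample does not tell a user what a negative value means. The error might be comparable to the size of one cell, or it might grow by that much at every stage. It is also unclear whether the error can be reduced without tracking all $2^N$ sets of stages in which the system might currently be. This paper addresses both questions.

\subsection{Our Results}

We measure the error by how far the regions must be inflated. Throughout, the regions are static compact subsets of an output space, and the safe regions have diameter at most $\rho$. The dynamics are bounded and Lipschitz, and may be nonlinear and time-varying. Under these assumptions we obtain the following results.
\begin{itemize}
\item First, the error of the cascade is at most $\rho\sqrt{2N}$, independently of the dynamics, the horizon and the dimension (Theorem~\ref{thm:upper}). The proof also gives exactness for a class of corridor tasks (Remark~\ref{rem:corridor}).
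\item Second, the square root is the true order of growth. For scalar outputs, the worst-case error lies between $\rho(\sqrt{N/2}-3)$ and $\rho(\sqrt{N/2}+4)$ (Theorems~\ref{thm:scalar} and~\ref{thm:lower}). The lower bound uses a scalar time-varying system and regions that are intervals.
\item Finally, a network of $O(N^4\log^2N)$ reach-avoid problems of the same type has error $O(\rho\log^5N)$ (Theorem~\ref{thm:network}). It depends only on the task and can be constructed in polynomial time. This result is asymptotic: with our constants, it improves on the cascade only for very large $N$.
\end{itemize}

\subsection{Related Works}

The closest work is \cite{hirsch}. Its Corollary~1 shows that the cascade is exact when the safety constraints never become stricter from one stage to the next. Its counterexample has two stages and unbounded time-varying regions. Exact decompositions of other two-objective games are given in \cite{dual}. The condition of \cite{hirsch} fails when the safe regions move along a route, and we know of no earlier quantitative bound for that case.

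Resolving nondeterminism online is the idea behind good-for-games automata \cite{henzinger} and their approximate version \cite{aminof}. Lemma~\ref{lem:transfer} adapts this principle to differential games, by a concatenation of strategies like the one in \cite{hirsch}. It reduces our questions to matching an unfolding curve with a known curve in the sense of the Fr\'echet distance \cite{alt,eiter}.

A square root also appears in offline approximation of the Fr\'echet distance \cite{chan}. The use of nearby surrogates for pieces of a curve appears in \cite{cheng}, and streaming data structures are studied in \cite{filtser}. These works do not require the matching to be committed online. Our network also borrows the halving argument of online learning \cite{littlestone}, checkpoints in the style of the logarithmic method \cite{bentley}, and Landau's theorem on tournaments \cite{landau}.

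\subsection{Organizations}

Sections~\ref{sec:prelim} and~\ref{sec:problem} give the setting and the problem. Section~\ref{sec:rules} relates value functions to online switching rules. Section~\ref{sec:cascade} determines the error of the cascade, and Section~\ref{sec:network} constructs the network. Section~\ref{sec:conclusion} lists open questions.

\section{Preliminary}\label{sec:prelim}

\textbf{Notations:} We write $[N]=\{1,\dots,N\}$. The output space $Y$ is a finite-dimensional space with an arbitrary norm $|\cdot|$. The $\delta$-neighborhood of a set $S\subseteq Y$ is $\{y:\dist(y,S)\le\delta\}$.

\subsection{System and Trajectories}

On a horizon $[0,T]$, we consider the system
\begin{equation}\label{eq:system}
\dot x=f(x,u,d,t),\qquad y=\pi(x),
\end{equation}
with state $x\in\R^n$, and with control $u$ and disturbance $d$ in compact sets. The map $f$ is bounded, uniformly continuous and Lipschitz in $x$. The output map $\pi:\R^n\to Y$ is Lipschitz. It may be the identity or, for example, the position of a vehicle.

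Input signals are measurable. A disturbance strategy $\gamma$ maps control signals on $[t,T]$ to disturbance signals. All strategies are \emph{non-anticipative}: controls that agree almost everywhere up to some time have images that agree almost everywhere up to that time. We denote by $\xi^{\mathbf u,\gamma}_{x,t}$ the trajectory from $(x,t)$ under $\mathbf u$ and $\gamma[\mathbf u]$.

\subsection{Time-Varying Reachability}

For a continuous target function $h$ and safe function $g$, the reach-avoid value is
\begin{equation}\label{eq:RA}
\mathsf{RA}[h,g](x,t)=\inf_\gamma\sup_{\mathbf u}\max_{s\in[t,T]}\min\Big\{h(\xi(s),s),\ \min_{s'\in[t,s]}g(\xi(s'),s')\Big\},
\end{equation}
where $\xi=\xi^{\mathbf u,\gamma}_{x,t}$. This function is continuous \cite[Section II]{hirsch}. For Lipschitz data, it is the viscosity solution of a Hamilton-Jacobi variational inequality \cite{fisac}. Our proofs use only \eqref{eq:RA} and continuity.

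We encode a nonempty compact set $S\subseteq Y$ by $h_S(x)=-\dist(\pi(x),S)$. Using signed distances instead would leave all negative values below unchanged, because truncation at zero commutes with every operation in \eqref{eq:RA}.

\section{Problem Formulation}\label{sec:problem}

An MRA task $\Phi$ consists of targets $\T_1,\dots,\T_N$ and safe regions $\G_1,\dots,\G_N$ in $Y$. For a continuous curve $y:[0,T]\to Y$ and $\varepsilon\ge0$, we write $y\models_\varepsilon\Phi$ if there are times $0=\tau_0\le\dots\le\tau_N\le T$ such that, for all $i\in[N]$,
\begin{equation}\label{eq:task}
\dist(y(\tau_i),\T_i)\le\varepsilon,\qquad \dist(y(s),\G_i)\le\varepsilon\quad\forall s\in[\tau_{i-1},\tau_i].
\end{equation}
The feasible set of the task inflated by $\varepsilon$ is
\[
\MRA_\varepsilon(\Phi)=\{x_0\mid\forall\gamma\ \exists\mathbf u:\ \pi\circ\xi^{\mathbf u,\gamma}_{x_0,0}\models_\varepsilon\Phi\}.
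\]
For $\varepsilon=0$ we omit the subscript and recover the definitions of \cite{chen}.

\begin{assumption}\label{ass}
All regions are nonempty, compact and independent of time. Every $\G_i$ has diameter at most $\rho>0$. Moreover, $\T_i\subseteq\G_i\cap\G_{i+1}$ for $i<N$, and $\T_N\subseteq\G_N$.
\end{assumption}

The inclusions are only a normalization. Intersecting each target with the adjacent safe regions does not change which curves satisfy the task. We fix \emph{waypoints} $p_i\in\T_i$, so that $p_i\in\G_i$ and $|p_{i+1}-p_i|\le\rho$.

The cascade of \cite{chen} is
\begin{equation}\label{eq:cascade}
V_{N+1}=0,\qquad V_i=\mathsf{RA}\big[\min\{h_{\T_i},V_{i+1}\},\,h_{\G_i}\big],\quad i=N,\dots,1.
\end{equation}
It accepts $x_0$ if $V_1(x_0,0)=0$. Inflating all regions by $\varepsilon$ replaces $V_1$ by $\min\{0,V_1+\varepsilon\}$. Hence $-V_1(x_0,0)$ is the least inflation at which $x_0$ is accepted.

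\begin{problem}[Error of the Cascade]
Consider systems \eqref{eq:system} and tasks satisfying Assumption~\ref{ass}.
\begin{enumerate}
\item[(1)] Determine how large $-V_1(x_0,0)$ can be for $x_0\in\MRA(\Phi)$.
\item[(2)] Decide whether polynomially many problems of the form \eqref{eq:RA} can achieve an error of smaller order.
\end{enumerate}
\end{problem}

\section{Value Functions and Switching Rules}\label{sec:rules}

In this section, we remove the dynamics from the problem. To treat both parts together, we allow the cascade to branch.

\begin{definition}[Reach-Avoid Networks]
A \emph{network} is a finite directed acyclic graph with a root and a unique sink $\top$. Each node $v\ne\top$ carries a safe region $\G_v$, and each edge $(v,v')$ carries a target $\T_{v,v'}$. These are nonempty compact subsets of $Y$. The value functions are $V_\top=0$ and
\[
V_v=\mathsf{RA}\Big[\max_{(v,v')}\min\{h_{\T_{v,v'}},V_{v'}\},\ h_{\G_v}\Big].
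\]
\end{definition}

The cascade is the network $1\to2\to\dots\to N\to\top$. An \emph{$\varepsilon$-run} of a curve $y$ from $(v,t)$ consists of a path from $v$ to $\top$ and nondecreasing times in $[t,T]$ at which its edges are taken. We require $y$ to be within $\varepsilon$ of each target when its edge is taken, and within $\varepsilon$ of each safe region on the closed time interval spent at its node. Unless stated otherwise, runs start at the root at time $0$.

A \emph{switching rule} assigns to each curve a possibly unfinished path from the root, together with switching times. The switches made in $[0,s]$ must depend only on $y|_{[0,s]}$. It is an \emph{$\varepsilon$-rule} if it produces an $\varepsilon$-run for every output trajectory that satisfies $\Phi$. On other curves, the rules below simply stop if an instruction cannot be carried out.

\begin{lemma}\label{lem:transfer}
The following statements hold for every network.
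\begin{enumerate}
\item[(a)] If $V_v(x,t)>-\varepsilon$, then for every $\gamma$ there is a control such that the output from $(x,t)$ has an $\varepsilon'$-run from $(v,t)$ with $\varepsilon'<\varepsilon$.
\item[(b)] If an $\varepsilon$-rule exists, then $V_{\rm root}(x_0,0)\ge-\varepsilon$ for all $x_0\in\MRA(\Phi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We use induction backwards from $\top$. By \eqref{eq:RA}, there are a control, a time $s$ and an edge $(v,v')$ such that $h_{\G_v}>-\varepsilon$ along the trajectory on $[t,s]$, and both $h_{\T_{v,v'}}$ and $V_{v'}$ exceed $-\varepsilon$ at $(\xi(s),s)$. With the control frozen on $[t,s)$, the strategy $\gamma$ induces a strategy on $[s,T]$. Apply the induction hypothesis to it and concatenate the controls. By non-anticipativity, the trajectory on $[t,s]$ is unchanged.

(b) Suppose $V_{\rm root}(x_0,0)<-\varepsilon$. Whenever $V_v(x,t)<-\varepsilon$, fix a strategy $\gamma_{v,x,t}$ that keeps the payoff in \eqref{eq:RA} below $-\varepsilon$ for all controls. Let $\gamma$ start with $\gamma_{{\rm root},x_0,0}$ and apply the rule to the resulting output.

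Suppose the rule takes an edge $(v,v')$ at time $s$. If the conditions of an $\varepsilon$-run have held so far, then the bound on the payoff forces $V_{v'}(\xi(s),s)<-\varepsilon$. In particular $v'\ne\top$, and we let $\gamma$ continue with $\gamma_{v',\xi(s),s}$. If they have not held, $\gamma$ continues with a constant disturbance.

There are finitely many switches, and each depends only on the past. Thus $\gamma$ is non-anticipative, and the rule makes these same switches on the final trajectory. The rule therefore never produces an $\varepsilon$-run against $\gamma$. Hence no control satisfies $\Phi$ against $\gamma$, and $x_0\notin\MRA(\Phi)$.
\end{proof}

For the cascade, part (a) gives $x_0\in\MRA_\varepsilon(\Phi)$ whenever $\varepsilon>-V_1(x_0,0)$. Its error is therefore one-sided.

\section{Error Bounds for the Cascade}\label{sec:cascade}

An online rule may have to abandon its current stage and skip to a later one. We first show that the skipped stages cannot lie far away. We then refine the resulting bound for scalar outputs and give a matching example.

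\subsection{General Outputs}

We call stage $j$ \emph{active} at time $t$ if there are $0=\tau_0\le\dots\le\tau_j=t$ with $y([\tau_{k-1},\tau_k])\subseteq\G_k$ for $k\le j$ and $y(\tau_k)\in\T_k$ for $k<j$. It is \emph{$\delta$-active} if this holds for the $\delta$-neighborhoods of the regions. If $y\models\Phi$, let $t^*$ be the least possible value of $\tau_N$ in \eqref{eq:task} with $\varepsilon=0$. It exists by compactness, and whether $t^*\le s$ depends only on $y|_{[0,s]}$. At time $t^*$, stage $N$ is active and $y(t^*)\in\T_N$.

The next lemma is the source of the square root. If two stages are active together, the route makes a loop between them. That loop must be preceded by a long series of similar loops, each only slightly smaller than the next.

\begin{lemma}\label{lem:loop}
Let stages $i<j$ be $\delta$-active at time $t$. Let $\tau_0,\dots,\tau_j$ be the times for stage $j$, and put $z_k=y(\tau_k)$ and $r=\rho+2\delta$. If $y|_{[0,t]}$ has length at most $\Lambda\le\infty$, then $\{z_i,\dots,z_j\}$ has diameter at most $\sqrt{2r\min\{Nr,\Lambda\}}$.
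\end{lemma}

\begin{proof}
Let $\sigma_0,\dots,\sigma_i$ be the times for stage $i$. For $k\in[j]$, let $\psi(k)$ be the least $m\in[i]$ with $\sigma_m\ge\tau_k$. The map $\psi$ is nondecreasing. Both $z_k$ and $z_{\psi(k)}$ lie in the $\delta$-neighborhood of $\G_{\psi(k)}$, so
\begin{equation}\label{eq:psi}
|z_k-z_{\psi(k)}|\le r.
\end{equation}
Take $i\le k_1\le k_0\le j$ with $A=|z_{k_0}-z_{k_1}|>0$, and define $k_{m+2}=\psi(k_m)$. Since $k_2\le i\le k_1$, monotonicity gives $k_0\ge k_1\ge k_2\ge\cdots$. By \eqref{eq:psi} and induction, $|z_{k_m}-z_{k_{m+1}}|\ge A-mr$. Summing over $0\le m<M$ yields
\[
MA-\frac{rM(M-1)}2\ \le\ S:=\sum_{k=2}^j|z_k-z_{k-1}|\ \le\ \min\{Nr,\Lambda\}.
\]
With $M=\lceil\sqrt{2S/r}\,\rceil$, we obtain $A\le S/M+r(M-1)/2\le\sqrt{2rS}$.
\end{proof}

For $\delta>0$, define the \emph{lazy pointer} on $[0,t^*]$ as follows. It takes the value $i_1=1$ at time $s_1=0$. After taking the value $i_m$ at time $s_m$, it waits until the first time $s_{m+1}>s_m$ at which $\dist(y,\G_{i_m})=\delta$. It then moves to the least active stage $i_{m+1}>i_m$. Each move depends only on the past.

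\begin{lemma}\label{lem:lazy}
If $y\models\Phi$, then the lazy pointer is well defined on $[0,t^*]$. Each value $i_m$ is $\delta$-active from $s_m$ up to and including $s_{m+1}$, or $t^*$ if there is no further move.
\end{lemma}

\begin{proof}
Fix times as in \eqref{eq:task} with $\varepsilon=0$ and $\tau_N=t^*$. We show inductively that $\tau_{i_m-1}\le s_m$, which is clear for $m=1$. Given this inequality, there is $j\ge i_m$ with $s_{m+1}\in[\tau_{j-1},\tau_j]$. Stage $j$ is active at $s_{m+1}$, and $j\ne i_m$ because $y(s_{m+1})\notin\G_{i_m}$. Thus $i_{m+1}\le j$ exists, and $\tau_{i_{m+1}-1}\le s_{m+1}$. The second claim holds because $i_m$ is active at $s_m$ and $y$ stays within $\delta$ of $\G_{i_m}$ until the next move.
\end{proof}

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass}, every $x_0\in\MRA(\Phi)$ satisfies
\[
V_1(x_0,0)\ge-\rho\sqrt{2N}.
\]
If all output trajectories have length at most $\Lambda$, then also $V_1(x_0,0)\ge-\sqrt{2\rho\Lambda}$.
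\end{theorem}

\begin{proof}
Consider the following rule. When the lazy pointer moves from $i$ to $j$ at time $t$, take all edges from $i$ to $j$ at once. At time $t^*$, take all remaining edges.

At a move from $i$ to $j$, Lemma~\ref{lem:loop} applies by Lemma~\ref{lem:lazy}. Here $z_j=y(t)$, and $z_k\in\T_k\subseteq\G_{k+1}$ for $i\le k<j$. Thus all regions that are passed lie within $\sqrt{2r\min\{Nr,\Lambda\}}$ of $y(t)$. At $t^*$, the same argument applies with $j=N$ if the pointer is below $N$, and $y(t^*)\in\T_N$. Between moves, $y$ is within $\delta$ of the current safe region. Apply Lemma~\ref{lem:transfer}(b) and let $\delta\to0$.
\end{proof}

\begin{remark}\label{rem:corridor}
Suppose that $\G_i\cap\G_j\subseteq\T_k$ whenever $i\le k<j$. An example is a corridor in which only consecutive cells meet and $\T_i=\G_i\cap\G_{i+1}$. Then $V_1(\cdot,0)=0$ on $\MRA(\Phi)$. Indeed, at a move from $i$ to $j$, the output lies in $\G_j$ and within $\delta$ of $\G_i$. By compactness, such a move is impossible for small $\delta$ if $\G_i\cap\G_j=\emptyset$. Otherwise, the distance from the output to $\G_i\cap\G_j$ tends to zero uniformly as $\delta\to0$. These tasks need not satisfy the monotonicity condition of \cite{hirsch}.
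\end{remark}

\subsection{Scalar Outputs}

On the line, we can halve the bound by running ahead and waiting in the middle of the loop.

\begin{theorem}\label{thm:scalar}
Under Assumption~\ref{ass} with $Y=\R$, every $x_0\in\MRA(\Phi)$ satisfies
\[
V_1(x_0,0)\ge-\rho\big(\sqrt{N/2}+4\big).
\]
\end{theorem}

\begin{proof}
Scale so that $\rho=1$, and put $R=\sqrt{N/2}+3/2$. Let $y\models\Phi$. At a time $t\le t^*$, let $\lambda$ and $\mu$ be the least and greatest active stages. The stage $\lambda$ is nondecreasing in time, as one sees by truncating the times that make it active.

By Lemma~\ref{lem:loop} with $\delta=0$, the waypoints $p_\lambda,\dots,p_\mu$ span an interval of length at most $\sqrt{2N}+2=2R-1$. Call $k\in\{\lambda,\dots,\mu\}$ \emph{central} if $p_k$ is within $1/2$ of the midpoint of this interval. Consecutive waypoints differ by at most $1$. Hence there is a greatest central index $c^\circ$, and all $p_k$ with $c^\circ<k\le\mu$ lie on one side of the midpoint.

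The rule samples at time $0$, whenever $y$ reaches distance $1$ from its last sampled value, and at $t^*$. At each sample, it advances its stage $c$ to $\max\{c,c^\circ\}$. At $t^*$, it takes all remaining edges. After each sample before $t^*$, we have $c\ge\lambda$ and
\begin{equation}\label{eq:central}
|p_k-p_c|\le R\quad(\lambda\le k\le c),\qquad |p_k-p_\mu|\le R\quad(c\le k\le\mu).
\end{equation}
The first bound follows from centrality if $c=c^\circ$, which is the case at time $0$. Otherwise it is inherited from the previous sample, since $\lambda$ is nondecreasing. The second bound follows from $c\ge c^\circ$.

Up to and including the next sample, $y$ stays within $2$ of $p_\lambda$ and $p_\mu$. By \eqref{eq:central}, it stays within $R+2$ of $p_c$ and of every $p_k$ with $c\le k\le\mu$. Let $\mu'$ be the greatest active stage at the next sample. If $\mu<k\le\mu'$, then $y$ has visited $\G_k$ between the two samples, so the new sampled value is within $3\le R+2$ of $p_k$.

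These bounds cover all stages passed at the next sample, including the final ones at $t^*$, where $\mu'=N$. At time $0$, we have $y(0)\in\G_k$ for all $k\le\mu$. Thus we have an $(R+2)$-rule, and Lemma~\ref{lem:transfer}(b) applies.
\end{proof}

\subsection{A Worst-Case Task}

The proof of Lemma~\ref{lem:loop} suggests a slowly growing oscillation. We build one in which the number of completed laps is ambiguous until the disturbance decides it.

\begin{theorem}\label{thm:lower}
For every $N\ge7$ and $\rho>0$, there are a scalar time-varying system, affine in $u$ and $d$, and a task with $N$ stages satisfying Assumption~\ref{ass} such that all regions are intervals or points, $0\in\MRA(\Phi)$, and
\[
V_1(0,0)\le-\rho\big(\sqrt{N/2}-3\big).
\]
\end{theorem}

\begin{proof}
\emph{Construction.} By scaling, take $\rho=1$. Let $\pi$ be the identity, $T=5$ and $K=\lfloor\sqrt{(N+1)/2}\rfloor-1\ge1$. Consider the walk on the integers that moves in unit steps between the successive points
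\[
0,\ 1,\ -1,\ 2,\ -2,\ \dots,\ K,\ -K,\ 2K.
\]
It has $2(K+1)^2-1\le N$ terms. Repeat the last term to obtain $w_1,\dots,w_N$. Set $\G_i=[w_i-\frac12,w_i+\frac12]$, $\T_i=\G_i\cap\G_{i+1}$ for $i<N$, and $\T_N=\G_N$.

Choose $C^1$ functions $z_-\le z_+$ on $[0,5]$ that are monotone between the following values. On $[0,1]$, they coincide and pass through
\[
0,\ \tfrac12,\ -\tfrac12,\ \tfrac32,\ -\tfrac32,\ \dots,\ K-\tfrac12,\ -K+\tfrac12,\ K.
\]
On $[1,3]$, both equal $K$. Finally, $z_+(4)=z_+(5)=2K$, $z_-(4)=-K$ and $z_-(5)=2K$.

Let $\theta(x,t)$ be the projection of $(x-z_-+\frac18)/(z_+-z_-+\frac14)$ onto $[0,1]$. Let $\alpha,\beta\ge0$ be continuous functions supported in $[1,2]$ and $[2,3]$, with integrals $\frac14$ and $\frac18$, respectively. The system is
\[
\dot x=(1-\theta)\dot z_-+\theta\dot z_++\alpha(t)d+\beta(t)u,\qquad |u|,|d|\le1.
\]
From $x(0)=0$, we have $x=z_+$ on $[0,1]$ and $|x-K|\le\frac38$ on $[1,3]$. Put $\eta=x(3)-K$. On $[3,5]$, the solution is $z_++\eta$ if $\eta\ge\frac18$, and $z_-+\eta$ if $\eta\le-\frac18$.

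\emph{The task is feasible.} Against any strategy, use $u=0$ until time $2$. Then use $u=1$ if $x(2)\ge K$, and $u=-1$ otherwise. This ensures $|\eta|\ge\frac18$. A monotone motion from one cell to another passes the intermediate stages in order, so it suffices to match turning points.

If $\eta>0$, match the turning values $\pm(k-\frac12)$ of $x$ with the turning points $\pm k$ of the walk, for $k\in[K]$. The rest of $x$ follows the final ascent, pausing in the cell of $K$ during $[1,3]$.

If $\eta<0$, remain in stage $1$ while $x$ visits $\pm\frac12$, and match $\pm(k+\frac12)$ with $\pm k$ for $1\le k<K$. Then match the pause during $[1,3]$ with the turning point $K$, and $x(4)$ with $-K$. In both cases $x\models\Phi$.

\emph{The cascade value is low.} Put $R=K-\frac12$ and suppose $V_1(0,0)>-R$. Let $i\le N$ be the greatest stage with $V_i(z_+(t),t)>-R$ for some $t\in[0,1]$. The target function of $V_i$ is at most $-R$ along $z_+$ on $[0,1]$. For $i<N$, this follows from maximality. For $i=N$, it follows from
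\begin{equation}\label{eq:far}
x\le K\ \Longrightarrow\ \dist(x,\T_N)\ge R.
\end{equation}
So any payoff above $-R$ from $(z_+(t),t)$ is attained after time $1$. The inputs have no effect before time $1$, and every strategy on $[1,5]$ extends to $[t,5]$. Hence $V_i(K,1)>-R$.

Apply Lemma~\ref{lem:transfer}(a) at $(K,1)$ to each of the constant disturbances $d=\pm1$. We obtain two runs from $(i,1)$ with errors less than $R$.

For $d=1$, we have $x\ge K$ on $[1,5]$. The run cannot contain the stage with $w_j=-K$, so $i$ lies after that stage. Since $\dist(K,\G_i)<R$, we get $w_i>0$, and thus $w_j>0$ for all $j\ge i$.

For $d=-1$, we have $x\le K$ on $[1,4]$, so by \eqref{eq:far} the run is unfinished at time $4$. However, $x(4)\le-K$ is farther than $R$ from every $\G_j$ with $j\ge i$. This contradiction gives $V_1(0,0)\le-R$, and $R\ge\sqrt{N/2}-3$.
\end{proof}

\begin{remark}
Changing the acceptance threshold does not repair the cascade. For the same task, consider $\dot x=\dot z_+$ with $x(0)=R$. Its only trajectory is $z_++R$, and $z_+\models\Phi$, so its cascade value is at least $-R$. Yet it starts at distance $R-\frac12$ from $\G_1$. The cascade ranks this badly infeasible instance at least as high as the feasible one.
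\end{remark}

\section{Error Reduction via Reach-Avoid Networks}\label{sec:network}

In this section, we let the network revise its earlier decisions. The construction has three ingredients.
\begin{enumerate}
\item \textbf{Revisions.} A node stores an index $a$, which claims that the past output resembles $p_1,\dots,p_a$. An edge may replace a recent part of this claim by a nearby one. This adds a small error to that part of the past.
\item \textbf{Budgets.} Counters ensure that revisions reaching far into the past are rare. Their reach is measured by a notion of length that is stable under the accumulated error.
\item \textbf{Halving.} A switching rule can respect these budgets, because every unscheduled revision lowers the integer logarithm of a number of candidate stages.
\end{enumerate}
Throughout this section, $N\ge2$, and we scale the norm so that $\rho=1/3$.

\subsection{Couplings and Mass}

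For a finite sequence $X$ in $Y$, we denote its number of terms by $\#X$, a block of consecutive terms by $X[i,j]$, and a suffix by $X[i,\cdot]$. Juxtaposition denotes concatenation. We write $P=(p_1,\dots,p_N)$.

A \emph{coupling} of $X$ and $X'$ is a sequence of index pairs from $(1,1)$ to $(\#X,\#X')$ in which each step raises one or both indices by one. The \emph{error} of a pair is the distance between its two terms. The discrete Fr\'echet distance $\dF(X,X')$ is the minimum over couplings of the largest error \cite{eiter}.

Couplings can be cut at a pair, glued at a common pair, and concatenated. Couplings of $(X,X')$ and $(X',X'')$ can also be composed, by traversing them together along $X'$. Each resulting pair $(i,i'')$ comes from pairs $(i,i')$ and $(i',i'')$, so errors at most add. We write $X\preceq_rX'$ if $\dF(X,X'[1,j])\le r$ for some $j$. Then $X\preceq_rX'\preceq_{r'}X''$ implies $X\preceq_{r+r'}X''$.

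We say that $X=(x_1,\dots,x_m)$ \emph{tracks} $y|_{[0,t]}$ with error $r$ if there are $0=t_0\le\dots\le t_m=t$ such that $|y-x_j|\le r$ on $[t_{j-1},t_j]$. In that case, any $X'$ tracks $y|_{[0,t]}$ with error $r+\dF(X,X')$, by distributing these intervals along a coupling. Conversely, two sequences that track the same curve with errors $r$ and $r'$ have distance at most $r+r'$, by merging their lists of times.

We use the parameters
\begin{gather*}
B=\lceil\log_2N\rceil+1,\qquad L=\lceil\log_BN\rceil,\qquad C=4L+1,\qquad E=1000\,CLB^2,\\
\Delta_0=E\lceil\log_2(30N+1)\rceil,\qquad \Delta=\Delta_0+C+3.
\end{gather*}
The \emph{mass} of a sequence is
\[
\mass(X)=\max_{j_0<\dots<j_m}\sum_{i=1}^m\varphi\big(|x_{j_i}-x_{j_{i-1}}|\big),\qquad \varphi(r)=\min\Big\{1,\frac{2^{\lfloor r/E\rfloor}-1}{30N}\Big\}.
\]

\begin{lemma}\label{lem:mass}
The mass has the following properties.
\begin{enumerate}
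\item[(a)] $\mass(X)+\mass(X')\le\mass(XX')\le\mass(X)+\mass(X')+1$.
\item[(b)] If $\mass(X)<1$, then $X$ has diameter less than $\Delta_0$.
\item[(c)] If $\dF(X,X')\le E$, then $\mass(X)\le4\mass(X')+\#X/(10N)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Parts (a) and (b) hold because $0\le\varphi\le1$ and $\varphi(r)=1$ for $r\ge\Delta_0$. For (c), map maximizing indices of $X$ to coupled indices of $X'$ in nondecreasing order. Repeated indices do not matter, since $\varphi(0)=0$. Each increment decreases by at most $2E$. The claim follows because $\varphi$ is nondecreasing and $\varphi(r+2E)\le4\varphi(r)+1/(10N)$.
\end{proof}

\subsection{Network Construction}

Apart from $\top$, the nodes are the triples $(k,a,\kappa)$ with $0\le k<N$, $a\in[N]$ and $\kappa=(\kappa_0,\dots,\kappa_{L-1})\in\{0,\dots,B^2\}^L$. The root is $(0,1,0)$. The safe region of $(k,a,\kappa)$, which is also the target of each outgoing edge, is the closed ball of radius $\Delta$ around $p_a$. A block $W$ of $P$ is \emph{near $a$} if all its terms lie in this ball. There are two kinds of edges.
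\begin{itemize}
\item For $0\le\ell<L$, an edge of \emph{level $\ell$} leads from $(k,a,\kappa)$ to the node $(k+1,b,\kappa')$ if there are a block $W$ near $a$ and an index $o\le\min\{a,b\}$ such that
\begin{equation}\label{eq:edge}
\dF\big(P[o,a]W,\,P[o,b]\big)\le2C,\qquad \mass(W)\ge\tfrac15,\qquad \mass(P[o,a])\le12B^{\ell+1}.
\end{equation}
To obtain $\kappa'$, first reset $\kappa_j$ to zero for every $j$ such that $B^{j+1}$ divides $k+1$, and then add one to $\kappa_\ell$.
\item An edge leads from $(k,a,\kappa)$ to $\top$ if $\dF(P[1,a]W,P)\le2C$ for some block $W$ near $a$.
\end{itemize}
We delete all nodes from which $\top$ is unreachable. The root remains, because the proof of Proposition~\ref{prop:complete} applies to any continuous curve satisfying $\Phi$, and in its combinatorial part to $Q=P$.

Call the edge from layer $k$ to layer $k+1$ \emph{step $k+1$}. The counters impose exactly the following budget:
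\begin{equation}\label{eq:budget}
\text{for each value of }\lfloor k/B^{\ell+1}\rfloor,\text{ at most }B^2\text{ steps }k\text{ have level }\ell.
\end{equation}
We first show that this budget prevents errors from piling up.

\begin{proposition}\label{prop:sound}
If $y$ has a $1$-run of the network, then $y\models_\varepsilon\Phi$ with $\varepsilon=2\Delta+1+E+2C$.
\end{proposition}

\begin{proof}
Let $W_0=(p_1)$, let $W_k$ be a block witnessing step $k$ of the run, and put $X_k=W_0\cdots W_k$. Say that a step $k'$ of level $\ell$ \emph{can reach} $W_j$ if $j\le k'\le j+481B^{\ell+1}$. By \eqref{eq:budget}, at most $482LB^2$ steps can reach any one block.

We claim that at the node $(k,a,\kappa)$ there is a coupling of $X_k$ with $P[1,a]$ with the following property. Every pair involving $W_j$ has error at most $2C$ times the number of steps $k'\le k$ that can reach $W_j$. In particular, all errors are at most $964CLB^2\le E$.

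The claim is trivial at the root. Consider step $k+1$, with data as in \eqref{eq:edge}. Choose an index $s$ of $X_k$ that is coupled to $o$, and let it belong to $W_j$. If $j<k$, then $W_{j+1}\cdots W_k$ has at most $(k-j)N$ terms and is within $E$ of a suffix of $P[o,a]$. Lemma~\ref{lem:mass} gives
\[
\frac{k-j}5\le\mass(W_{j+1}\cdots W_k)\le48B^{\ell+1}+\frac{k-j}{10}.
\]
Thus $k-j\le480B^{\ell+1}$, and step $k+1$ can reach each of $W_j,\dots,W_{k+1}$.

Keep the old coupling up to the pair $(s,o)$. Extend its remaining part by the identity on $W_{k+1}$, and compose the result with the coupling in \eqref{eq:edge}. This couples $X_{k+1}$ with $P[1,b]$. Errors increase by at most $2C$, and only on $W_j,\dots,W_{k+1}$. The claim follows.

Let $W$ witness the edge to $\top$, taken from layer $k$. Then $\dF(X_kW,P)\le E+2C$. At each node of the run, $y$ is within $\Delta+1$ of $p_a$. It is therefore within $2\Delta+1$ of every term of the block witnessing the next edge, and at the root also of $W_0$. Hence $X_kW$ tracks $y$ up to the end of the run with error $2\Delta+1$, and $P$ tracks it with error $\varepsilon$. Since $p_i\in\T_i\subseteq\G_i$, this gives \eqref{eq:task}.
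\end{proof}

\subsection{Online Switching Rule}

Next, we show that the budget is large enough, although the switches must be chosen without knowledge of the future.

\begin{proposition}\label{prop:complete}
The network has a $0$-rule.
\end{proposition}

\begin{proof}
\emph{Step 1: Discretization.} Let $y\models\Phi$. Run the lazy pointer with $\delta=1/3$, and let $Q=(q_1,q_2,\dots)$ with $q_m=p_{i_m}$. This is a subsequence of $P$, and $q_m$ is known at time $s_m$. The sequences $Q$ and $P$ track $y|_{[0,t^*]}$ with errors $2/3$ and $1/3$, respectively. Also $|y(s_m)-q_m|\le1/3$. Therefore
\begin{equation}\label{eq:Q}
q_1=p_1,\qquad\dF(Q,P)\le1,\qquad|q_{m+1}-q_m|\le1.
\end{equation}
The path that we construct depends on $y$ only through the subsequence $Q$ satisfying \eqref{eq:Q}.

Put $e_0=1$. Let $e_{k+1}$ be the least index, if one exists, for which the \emph{piece} $Q[e_k+1,e_{k+1}]$ has mass at least $1$. There are fewer than $N$ pieces. Each has mass at most $2$ by Lemma~\ref{lem:mass}(a). We write $Q^k=Q[1,e_k]$. The rule will take step $k$ at time $s_{e_k}$, using only $Q^k$, and the edge to $\top$ at time $t^*$. Ties are broken in a fixed order.

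\emph{Step 2: Candidates and anchors.} Let $\Z$ be the finite set of nonempty subsequences $Z$ of $P$ with $Z\preceq_1P$. It contains all prefixes of $Q$. For $Z\in\Z$ having $Q^j$ as a prefix, define
\[
S_j(Z)=\{i\in[N]:Z[e_j,\cdot]\preceq_1P[i,N]\},\qquad r_j(Z)=\lfloor\log_2\#S_j(Z)\rfloor.
\]
The set $S_j(Z)$ is nonempty and can only shrink when $Z$ is extended. Hence its \emph{rank} $r_j(Z)$ is nonincreasing and lies in $\{0,\dots,B-1\}$.

For $0\le\ell\le L$, define the \emph{checkpoint} $\cp k\ell=B^\ell\lfloor k/B^\ell\rfloor$ and put $e(k,\ell)=e_{\cp k\ell}$. Note that $e(k,0)=e_k$ and $e(k,L)=1$. Let $\Z_{k,\ell}$ consist of those $Z\in\Z$ that have $Q^k$ as a prefix and satisfy
\[
r_{\cp kj}(Z)=r_{\cp kj}(Q^k)\qquad\text{for all }\ell\le j<L.
\]
Then $Q^k\in\Z_{k,0}\subseteq\dots\subseteq\Z_{k,L}$. With $C_\ell=1+4(L-\ell)\le C$, the rule maintains \emph{anchors} $1=a_L\le\dots\le a_0$ such that, after step $k$,
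\begin{align}
&\dF\big(Q[e(k,\ell+1),e(k,\ell)],\,P[a_{\ell+1},a_\ell]\big)\le C&&(0\le\ell<L),\label{eq:past}\\
&Z[e(k,\ell),\cdot]\preceq_{C_\ell}P[a_\ell,N]\quad\forall Z\in\Z_{k,\ell}&&(0\le\ell\le L).\label{eq:future}
\end{align}
For $k=0$, these conditions hold with all anchors equal to $1$. The network node stores only $a_0$. The other anchors are internal to the rule.

\emph{Step 3: Choosing an anchor.} Fix $k$ and $\ell<L$, and suppose that $a_{\ell+1}$ satisfies \eqref{eq:future}. We construct $a_\ell$ satisfying both \eqref{eq:past} and \eqref{eq:future}. Write $j=\cp k\ell$, $r=r_j(Q^k)$ and $\hat Z=Z[e_j,\cdot]$.

For $Z,Z'\in\Z_{k,\ell}$, the sets $S_j(Z)$ and $S_j(Z')$ each have at least $2^r$ elements. Both lie in $S_j(Q^k)$, which has fewer than $2^{r+1}$ elements. So they share an element $i$. Then $\hat Z$ and $\hat Z'$ are within distance $1$ of two prefixes of $P[i,N]$, one of which extends the other. Consequently,
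\[
\hat Z\preceq_2\hat Z'\qquad\text{or}\qquad\hat Z'\preceq_2\hat Z.
\]
Landau's theorem \cite{landau} states that every finite tournament has a vertex from which all others can be reached in at most two steps. Applied to this relation, it gives $Z^*\in\Z_{k,\ell}$ with $\hat Z\preceq_4\hat Z^*$ for all $Z\in\Z_{k,\ell}$.

Since $Z^*\in\Z_{k,\ell+1}$, there is a coupling of $Z^*[e(k,\ell+1),\cdot]$ with a prefix of $P[a_{\ell+1},N]$ whose errors are at most $C_{\ell+1}$. Let $a_\ell$ be an index coupled to position $e_j$ of $Z^*$. The part of the coupling up to this pair gives \eqref{eq:past}, because $Z^*$ extends $Q^k$. The remaining part gives $\hat Z^*\preceq_{C_{\ell+1}}P[a_\ell,N]$. As $C_\ell=C_{\ell+1}+4$, we obtain \eqref{eq:future}.

\emph{Step 4: Updating the anchors.} When $Q^{k+1}$ becomes known, let $\ell<L$ be the greatest level such that
\[
\cp{k+1}\ell\ne\cp k\ell\qquad\text{or}\qquad r_{\cp k\ell}(Q^{k+1})<r_{\cp k\ell}(Q^k).
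\]
Level $0$ always qualifies. For $j>\ell$, the checkpoint is unchanged and $\Z_{k+1,j}\subseteq\Z_{k,j}$, so we keep $a_j$. We recompute $a_\ell,\dots,a_0$ in this order by Step~3, and assign level $\ell$ to step $k+1$.

For a fixed value of $\cp{k+1}{\ell+1}$, there are at most $B$ checkpoints of level $\ell$. Each accounts for at most one step when it is created and at most $B-1$ steps when its rank drops. Thus the budget \eqref{eq:budget} is respected.

\emph{Step 5: The edges exist.} Let $a$ and $b$ be the old and new values of $a_0$. Put $o=a_{\ell+1}$ and $e=e(k,\ell+1)$. Gluing the couplings in \eqref{eq:past}, before and after the update, gives
\[
\dF(Q[e,e_k],P[o,a])\le C,\qquad\dF(Q[e,e_{k+1}],P[o,b])\le C.
\]
Since $Q^{k+1}\preceq_1P$, the new piece is within distance $1$ of a block $W$ of $P$. This proves the first condition in \eqref{eq:edge}. Lemma~\ref{lem:mass}(c) gives $1\le4\mass(W)+\frac1{10}$, which proves the second. The sequence $Q[e,e_k]$ consists of one term followed by at most $B^{\ell+1}-1$ pieces. By Lemma~\ref{lem:mass},
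\[
\mass(P[o,a])\le4\cdot3(B^{\ell+1}-1)+\tfrac1{10}\le12B^{\ell+1},
\]
which proves the third.

The new piece has mass less than $1$ once its last term is removed. By Lemma~\ref{lem:mass}(b) and \eqref{eq:Q}, all its terms are within $\Delta_0+2$ of $q_{e_k}$. Moreover, $|q_{e_k}-p_a|\le C$. Hence $W$ is near $a$, and $y$ stays within $\Delta$ of $p_a$ on $[s_{e_k},s_{e_{k+1}}]$.

Finally, let $k$ be the total number of pieces and let $a$ be the last value of $a_0$. The terms after position $e_k$, if any, form a sequence of mass less than $1$. Choose a block $W$ of $P$ within distance $1$ of $Q[e_k,\cdot]$. As above, $W$ is near $a$, and $y$ stays within $\Delta$ of $p_a$ until $t^*$. By \eqref{eq:past}, $\dF(Q^k,P[1,a])\le C$, so $\dF(P[1,a]W,Q)\le C$. Together with \eqref{eq:Q}, this gives $\dF(P[1,a]W,P)\le2C$. Thus the edge to $\top$ exists, and the rule produces a $0$-run.
\end{proof}

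The two propositions answer the second part of Problem~1.

\begin{theorem}\label{thm:network}
For every task with $N\ge2$ stages satisfying Assumption~\ref{ass}, there is a network with $O(N^4\log^2N)$ nodes such that, for every system \eqref{eq:system} and every horizon,
\[
\MRA(\Phi)\ \subseteq\ \{x_0:V_{\rm root}(x_0,0)=0\}\ \subseteq\ \MRA_\varepsilon(\Phi),\qquad\varepsilon=O(\rho\log^5N).
\]
The implied constants are absolute. The graph of the network can be constructed in polynomially many arithmetic operations from the distances $|p_i-p_j|/\rho$.
\end{theorem}

\begin{proof}
The first inclusion follows from Proposition~\ref{prop:complete} and Lemma~\ref{lem:transfer}(b). The second follows from Lemma~\ref{lem:transfer}(a), applied with tolerance $1$, and Proposition~\ref{prop:sound}. Undoing the scaling gives
\[
\varepsilon=3\rho(2\Delta+1+E+2C)=O(\rho L^2B^2\log N)=O(\rho\log^5N).
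\]
Since $B^L\le BN$ and $L\le B^2$, the number of nodes other than $\top$ is at most $N^2(B^2+1)^L\le3B^2N^4$. Each edge test involves $O(N^3)$ choices of $(o,W)$. Both $\dF$ and $\mass$ can be evaluated by dynamic programming.
\end{proof}

\begin{remark}
The rule in Proposition~\ref{prop:complete} searches an exponentially large set, but it is used only in the proof. Evaluating the network requires one reach-avoid problem \eqref{eq:RA} per node, each on the original state space.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

In this paper, we quantified the cost of declaring arrivals online in MRA tasks with static regions of diameter at most $\rho$. The worst-case error of the cascade is of order $\rho\sqrt N$, and for scalar outputs we determined it up to an additive $O(\rho)$. Polynomially many reach-avoid problems reduce the error to $O(\rho\log^5N)$. We have no lower bound for general networks, so it remains open whether polynomial size allows error $O(\rho)$. Other open questions are the exact constant in Theorem~\ref{thm:upper} for planar outputs and the extension to time-varying regions.

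\end{document}
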